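\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\begin{document}

\title{A Sharp Criterion for Optimal Multiple Stopping\\ under Drift Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
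Li's existence theory for optimal multiple stopping assumes a sublinear, filtration consistent expectation which satisfies dominated convergence on all random variables of finite expectation. We determine these expectations in a Brownian filtration. They are the models of drift ambiguity whose accumulated ambiguity admits no \emph{ladder}, that is, no nested sequence of events along which it can always gain one more unit with positive conditional probability. From any ladder we construct a double stopping reward with continuous paths and a supremum of finite expectation for which no optimal pair exists. Without a ladder, all such multiple stopping problems are solvable. If the radius of ambiguity is a continuous function of the Brownian motion, a ladder exists exactly when this function is unbounded. Finally, if the accumulated ambiguity is at most $K<2\log d$, then $d$ options held together are worth at least $\exp(K/2-\sqrt{2K\log d})$ times the sum of their values. This factor is asymptotically exact for $\kappa$-ignorance. For unbounded accumulated ambiguity the best factor is $1/d$.
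\end{abstract}

\textbf{Key words}: nonlinear expectations, multiple optimal stopping, drift ambiguity, dominated convergence.

\textbf{MSC-classification}: 60G40, 60H30

\section{Introduction}

An agent who has $d$ exercise rights and is unsure of the probabilistic model faces the problem
\begin{equation}\label{problem}
v(0)=\sup_{\tau_1,\dots,\tau_d}\cE[X(\tau_1,\dots,\tau_d)],
\end{equation}
where the $\tau_i$ are stopping times with values in $[0,T]$ and $\cE$ is a nonlinear expectation. For a linear expectation, Kobylanski, Quenez and Rouy-Mironescu \cite{KQR} reduced \eqref{problem} to nested single stopping problems. Li \cite{Li} carried this method over to the $\mathbb{F}$-expectations of Bayraktar and Yao \cite{BY1,BY2}. His existence theorems require eight hypotheses (H0)--(H7), which are listed in the Appendix. Hypotheses (H6) and (H7) make $\cE$ sublinear. Hypothesis (H2) is a form of dominated convergence on the domain of $\cE$, and (H5) forces this domain to contain every nonnegative random variable of finite expectation.

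These last two hypotheses pull in opposite directions, and it is not clear which models satisfy both. In \cite{Li}, (H5) is verified only for the linear expectation, and an example from \cite{BY2} is quoted to show that it can fail for $g$-expectations on their usual domains. This leaves open whether another domain would do. Later work on nonlinear multiple stopping concerns $g$-expectations \cite{Li2}, pathwise duality \cite{LSSS} and Bermudan strategies \cite{GQY}. Closer to our question is Owari \cite{O}, who describes the largest space on which a monotone convex functional satisfies dominated convergence. His Example 3.7 is a static sublinear expectation for which this space misses some random variables of finite expectation. For bounded drift ambiguity, Ren, Touzi and Yang \cite{RTY} impose the corresponding uniform integrability as an assumption. We know of no earlier criterion that decides the question for general drift ambiguity.

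We give such a criterion. In a Brownian filtration, every expectation satisfying (H0)--(H7) is a supremum over drifts taking values in a random convex set. Let $\kappa_t$ be the radius of this set and let $A_t=\int_0^t\kappa_s^2\,ds$ be the accumulated ambiguity. A \emph{ladder} is a decreasing sequence of events $B_n$ such that $A$ reaches level $n$ before the horizon on $B_n$, and $B_{n+1}$ still has positive conditional probability at that moment. Theorem \ref{class} states that (H0)--(H7) can be met on some domain if and only if there is no ladder.

The same criterion decides whether \eqref{problem} is solvable. Call a nonnegative adapted reward \emph{regular} if it has continuous paths and $\cE[\sup X]<\infty$. For each $d\geq2$, optimal stopping times exist for all regular rewards if and only if there is no ladder (Theorems \ref{double} and \ref{multi}). For $d=1$, they exist as soon as every drift defines a probability measure, whether or not there is a ladder.

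The obstruction occurs in familiar models. An Ornstein--Uhlenbeck process whose speed of mean reversion is only known to lie in $[0,\beta]$ has a ladder, however small $\beta>0$ and $T$ are. This model therefore lies outside the framework of \cite{Li} for every choice of domain. All its regular single stopping problems are solvable, while some regular double stopping problem is not. If the mean reversion acts with any positive delay, the ladder disappears.

The main difficulty is to turn an arbitrary ladder into a counterexample. Staying on the ladder may be a very rare event. A claim supported there then makes all good priors push in the same direction, which leaves them no room to disagree. Lemma \ref{split} shows that this pushing can be confined to a set of times which uses almost none of the ambiguity. The rest of the ambiguity splits a claim into two disjoint parts, each worth almost as much as the whole.

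In the other direction, we prove a reverse Minkowski inequality with an optimal constant (Proposition \ref{concave}), which rules out repeated splitting while $A$ stays bounded. It also yields a lower bound for \eqref{problem} with additive rewards. If $A_T\leq K<2\log d$, the value is at least $\exp(K/2-\sqrt{2K\log d})$ times the sum of the $d$ single stopping values. For $\kappa$-ignorance this is exact up to a factor $1+o(1)$. If $A_T$ is not essentially bounded, the trivial factor $1/d$ cannot be improved (Theorem \ref{bound}).

Section 2 sets up the model and treats one exercise right. Section 3 proves the criterion for (H0)--(H7). The double stopping counterexample is in Section 4, and the results for $d$ rights are in Section 5. The Appendix recalls the axioms and shows that our model covers all expectations satisfying them in a Brownian filtration.

\section{The optimal single stopping problem under drift ambiguity}

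Fix $T\in(0,\infty)$ and a filtration $\mathbb{F}=\{\cF_t\}_{t\in[0,T]}$ on $(\Omega,\cF,P)$ which satisfies the usual conditions and has trivial $\cF_0$. Let $W$ be an $m$-dimensional $\mathbb{F}$-Brownian motion with the predictable representation property. We write $\cS_\sigma$ for the set of stopping times with values in $[\sigma,T]$. Relations between random variables are understood almost surely.

Let $\Theta=\{\Theta_t\}$ be a predictable family of compact convex subsets of $\mathbb{R}^m$ containing $0$. Set
\[
\kappa_t=\max_{x\in\Theta_t}|x|,\qquad A_t=\int_0^t\kappa_s^2\,ds,\qquad \sigma_n=\inf\{t:A_t\geq n\}\wedge T .
\]
We always assume that $A_T<\infty$, so that almost surely $\sigma_n=T$ for large $n$. A \emph{drift} is a predictable process $\theta$ with $\theta_t\in\Theta_t$. If
\[
Z_t^\theta=\exp\Big(\int_0^t\theta_s\cdot dW_s-\frac12\int_0^t|\theta_s|^2ds\Big)
\]
is a martingale, we call the measure $Q^\theta=Z^\theta_T\cdot P$ a \emph{prior}. This is the case whenever $\int_0^T|\theta_s|^2ds$ is bounded. The set $\cP$ of priors contains $P$, and all its members are equivalent to $P$. For $\cF_T$-measurable $\xi\geq0$, define
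\begin{equation}\label{defE}
\cE_\sigma[\xi]=\esssup_{Q\in\cP}E_Q[\xi|\cF_\sigma],\qquad \cE[\xi]=\cE_0[\xi].
\end{equation}
The case where $\Theta_t$ is the centered ball of constant radius $\kappa$ is the $\kappa$-ignorance of Chen and Epstein \cite{CE}.

Priors can be pasted: at a stopping time $\sigma$ one may switch to the drift of another prior, chosen along a countable $\cF_\sigma$-measurable partition. We freely use the standard consequences (see \cite{CE,D}). A finite essential supremum over priors, or over priors and stopping times, is attained up to any $\varepsilon>0$. The operator $\cE_\sigma$ is monotone, subadditive and continuous along increasing sequences. Moreover, $\cE_\sigma[a\xi+b]=a\cE_\sigma[\xi]+b$ for $\cF_\sigma$-measurable $a,b\geq0$, and $\cE_\sigma[\cE_\tau[\xi]]=\cE_\sigma[\xi]$ for $\sigma\leq\tau$.

By Chebyshev's inequality, $P(Z_T^\theta<e^{-n})\leq P(\sigma_n<T)+4/n$ for every drift. Hence
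\begin{equation}\label{positive}
\inf_{Q\in\cP}Q(C)>0\qquad\text{whenever }P(C)>0 .
\end{equation}
For the single stopping problem we need one more condition.
\begin{description}
\item[(M)] $Z^\theta$ is a martingale for every drift $\theta$.
\end{description}
By Bene\v{s}' criterion \cite[Corollary 3.5.16]{KS}, (M) holds if $\kappa_t\leq c(1+\sup_{s\leq t}|W_s|)$ for a constant $c$.

\begin{definition}
A family $\{X(\tau),\tau\in\cS_0\}$ of nonnegative random variables is \emph{admissible} if $X(\tau)$ is $\cF_\tau$-measurable and $X(\tau)=X(\sigma)$ on $\{\tau=\sigma\}$. A random field $\{X(t),t\in[0,T]^d\}$ is a \emph{regular reward} if it is nonnegative, has continuous paths, $X(t)$ is $\cF_{t_1\vee\dots\vee t_d}$-measurable, and $\cE[\sup_tX(t)]<\infty$.
\end{definition}

The next result is of a familiar type (compare \cite{KZ,BY2,Li}). We prove it because we need it without (H2) and (H5).

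\begin{proposition}\label{single}
Assume (M). Let $X$ be admissible with $\sup_\tau\cE[X(\tau)]<\infty$. Suppose that
\begin{equation}\label{usc}
\limsup_{n\to\infty}E_Q[X(\tau_n)]\leq E_Q[X(\tau)]
\end{equation}
for every prior $Q$ and every monotone sequence of stopping times $\tau_n\to\tau$. Then for each $S\in\cS_0$ the essential supremum $v(S)=\esssup_{\tau\in\cS_S}\cE_S[X(\tau)]$ is attained.
\end{proposition}

\begin{proof}
By pasting, $v$ is admissible and is an integrable supermartingale system under every prior. Let $\mathbb{T}=\{\tau\in\cS_S:v(\tau)=X(\tau)\}$. This set contains $T$ and is closed under minima, so it contains a sequence $\rho_k\downarrow\tau^*:=\essinf\mathbb{T}$.

We first show that $\tau^*\in\mathbb{T}$. Take $Q\in\cP$, $\rho\in\cS_{\tau^*}$ and $G\in\cF_{\tau^*}$ with $G\subset\{\rho>\tau^*\}$. Then
\[
E_Q[X(\rho)I_{G\cap\{\rho\geq\rho_k\}}]\leq E_Q[v(\rho_k)I_G]=E_Q[X(\rho_k)I_G].
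\]
Applying \eqref{usc} to $\rho_kI_G+\tau^*I_{G^c}$ gives $E_Q[X(\rho)I_G]\leq E_Q[X(\tau^*)I_G]$. Thus $E_Q[X(\rho)|\cF_{\tau^*}]\leq X(\tau^*)$, and $\tau^*\in\mathbb{T}$.

Fix $\varepsilon>0$ and put $\tau_0=S$. Choose successively $\tau_{n+1}\geq\tau_n$ and a prior $Q^{\theta^n}$ under which the conditional expectation of $X(\tau_{n+1})$ given $\cF_{\tau_n}$ is at least $v(\tau_n)-\varepsilon2^{-n-1}$. By (M), the drift $\sum_n\theta^nI_{(\tau_n,\tau_{n+1}]}$ defines a prior $Q$. It agrees with $P$ on $\cF_S$, and
\[
E_Q[X(\tau_{n+1})]\geq E_Q[v(\tau_n)]-\varepsilon2^{-n-1}\geq E_Q[X(\tau_n)]-\varepsilon2^{-n-1}.
\]
Let $\tau=\lim\tau_n$. By \eqref{usc}, $E_Q[X(\tau)]\geq E_Q[v(\tau)]$ and $E_Q[X(\tau)]\geq E_P[v(S)]-\varepsilon$. The first inequality gives $\tau\in\mathbb{T}$, hence $\tau\geq\tau^*$. Therefore
\[
E_P\big[\cE_S[X(\tau^*)]\big]\geq E_Q[v(\tau^*)]\geq E_Q[v(\tau)]\geq E_P[v(S)]-\varepsilon .
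\]
As $\varepsilon$ is arbitrary and $\cE_S[X(\tau^*)]\leq v(S)$, the time $\tau^*$ is optimal.
\end{proof}

Dominated convergence under each prior now gives the following.

\begin{corollary}\label{one}
Under (M), every regular reward with $d=1$ has an optimal stopping time.
\end{corollary}

\section{Assumption (H5) under drift ambiguity}

\begin{definition}
A \emph{ladder} is a sequence of events $\Omega=B_0\supset B_1\supset\cdots$ such that, for every $n\geq 0$,
\[
B_n\in\cF_{\sigma_n},\qquad B_n\subset\{\sigma_n<T\},\qquad P(B_{n+1}|\cF_{\sigma_n})>0\ \text{ on }B_n .
\]
\end{definition}

Each event of a ladder has positive probability, although their intersection is null. The notion depends only on $A$, the filtration and the null sets.

\begin{theorem}\label{class}
In the setting of Section 2, the following statements are equivalent:
\begin{description}
\item[(a)] there is no ladder;
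\item[(b)] $\cE[\xi_k]\to0$ whenever $\xi_k\downarrow0$ and $\cE[\xi_1]<\infty$;
\item[(c)] there is an $\mathbb{F}$-expectation satisfying (H0)--(H7) which agrees with \eqref{defE} on bounded random variables.
\end{description}
In this case (M) holds, and in (c) one can take \eqref{defE} on the domain $\{\xi:\cE[|\xi|]<\infty\}$.
\end{theorem}

The proof is given after four preparatory results. The first two describe what happens while the accumulated ambiguity is bounded.

\begin{proposition}\label{concave}
Let $\sigma\leq\tau$ be stopping times with $A_\tau-A_\sigma\leq K$ for a constant $K$. For $q>1$ and nonnegative $\cF_\tau$-measurable $\xi_1,\dots,\xi_d$,
\begin{equation}\label{qconc}
\Big(\sum_{i=1}^d\cE_\sigma[\xi_i]^q\Big)^{1/q}\leq\exp\Big(\frac{K}{2(q-1)}\Big)\,\cE_\sigma\Big[\Big(\sum_{i=1}^d\xi_i^q\Big)^{1/q}\Big].
\end{equation}
\end{proposition}

\begin{proof}
By truncating and adding a small constant, we may assume that the $\xi_i$ are bounded and bounded away from $0$. Take priors $Q_i$ with drifts $\theta^i$, and put $M^i_t=E_{Q_i}[\xi_i|\cF_t]$. The representation property survives an equivalent change of measure, so $dM^i=M^iz^i\cdot(dW-\theta^idt)$ for some predictable $z^i$. Set
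\[
R=\Big(\sum_i(M^i)^q\Big)^{1/q},\qquad w_i=(M^i/R)^q,\qquad \bar z=\sum_iw_iz^i,\qquad\theta=I_{(\sigma,\tau]}\sum_iw_i\theta^i .
\]
The weights $w_i$ sum to one. Thus $\theta$ is a drift with $\int_0^T|\theta|^2dt\leq K$, and it defines a prior. On $(\sigma,\tau]$, It\^o's formula gives
\begin{align*}
\frac{dR}{R}&=\sum_iw_iz^i\cdot(dW-\theta^idt)+\frac{q-1}{2}\sum_iw_i|z^i-\bar z|^2dt\\
&=\bar z\cdot(dW-\theta\,dt)+\sum_iw_i\Big(\frac{q-1}{2}|z^i-\bar z|^2-(z^i-\bar z)\cdot\theta^i\Big)dt .
\end{align*}
Each bracket in the last sum is at least $-\kappa^2/(2(q-1))$. Hence $R_t\exp\big((A_t-A_\sigma)/(2(q-1))\big)$ is a bounded $Q^\theta$-submartingale on $[\sigma,\tau]$. It follows that $R_\sigma$ is at most the right-hand side of \eqref{qconc}. Now take the essential supremum over $Q_1,\dots,Q_d$.
\end{proof}

In the language of Banach lattices, \eqref{qconc} says that the norm $\cE[|\cdot|]$ is $q$-concave when $A_T$ is bounded. The next lemma is a conditional form of the classical fact that $q$-concave lattices are order continuous \cite{LT}.

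\begin{lemma}\label{local}
Let $\sigma\leq\tau$, and suppose that $A_\tau-A_\sigma\leq K$ for a finite $\cF_\sigma$-measurable $K$. If $\xi_k\downarrow0$ are $\cF_\tau$-measurable and $\cE_\sigma[\xi_1]<\infty$, then $\cE_\sigma[\xi_k]\downarrow0$.
\end{lemma}

\begin{proof}
We may assume that $K$ is constant: for each $n$, replace $\tau$ by $\sigma$ and $\xi_k$ by $0$ on $\{K>n\}$. Fix $\varepsilon>0$ and let $G=\{\lim_k\cE_\sigma[\xi_k]>\varepsilon\}$. By continuity along increasing sequences, there are $k_1<k_2<\cdots$ such that $\eta_j=\xi_{k_j}-\xi_{k_{j+1}}$ satisfies $P(G\cap\{\cE_\sigma[\eta_j]\leq\varepsilon\})\leq2^{-j}$. By the Borel--Cantelli lemma, $\sum_j\cE_\sigma[\eta_j]^2=\infty$ on $G$. Since $\sum_j\eta_j\leq\xi_1$, inequality \eqref{qconc} with $q=2$ bounds this sum by $e^K\cE_\sigma[\xi_1]^2$. So $G$ is null.
\end{proof}

We turn to the main construction. Its error term does not depend on the event $B$, which may be arbitrarily unlikely.

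\begin{lemma}\label{split}
Let $K\geq1$ be a constant, and let $\sigma\leq\tau$ satisfy $A_\tau-A_\sigma\leq K$, with equality on an event $B\in\cF_\tau$. Then there are nonnegative $\cF_\tau$-measurable $\xi^0,\xi^1$, vanishing outside $B$, such that $\xi^0\xi^1=0$, $\cE_\sigma[\xi^0+\xi^1]\leq1$, and
\[
\cE_\sigma[\xi^j]\geq1-\frac{20}{K}\quad\text{on }G:=\{P(B|\cF_\sigma)>0\},\qquad j=0,1.
\]
\end{lemma}

\begin{proof}
Write $M_t=P(B|\cF_t)=M_0+\int_0^t\mu\cdot dW$. Partition $G$ into countably many sets $G_l\in\cF_\sigma$ on which $M_\sigma$ is bounded away from $0$. It suffices to treat each $B\cap G_l$ and add the results. We may therefore fix a constant $\delta>0$ with
\begin{equation}\label{delta}
4K\delta\leq M_\sigma\leq 1\quad\text{on }G .
\end{equation}

\emph{Step 1: a claim which pushes towards $B$.} Let $\Gamma$ be the part of the stochastic interval $(\sigma,\tau]$ where $|\mu|>\delta\kappa$, and let $\Gamma'$ be the rest of this interval. By measurable selection, there are drifts $\hat\theta$ and $\vartheta$ with
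\[
\hat\theta_t\cdot\mu_t=\max_{x\in\Theta_t}x\cdot\mu_t\geq0,\qquad|\vartheta_t|=\kappa_t .
\]
Put $h=\delta^{-3}\mu I_\Gamma$ and
\[
N_t=\exp\Big(\int_0^th\cdot(dW-\hat\theta\,ds)-\frac12\int_0^t|h|^2ds\Big).
\]
Since $h\cdot\theta\leq h\cdot\hat\theta$ for every drift $\theta$, the process $N$ is a supermartingale under every prior. As $N_\sigma=1$, we have $\cE_\sigma[N_\tau]\leq1$.

For $j=0,1$, let $\theta^j=\hat\theta I_\Gamma+j\vartheta I_{\Gamma'}$. These drifts define priors, because $\int_0^T|\theta^j|^2dt\leq K$. The product $NZ^{\theta^j}$ is the stochastic exponential of $\int(h+\theta^j)\cdot dW$. This integral is a BMO martingale, since $M$ is bounded. The stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale \cite[Theorem 2.3]{Ka}. So $R^j=N_TZ_T^{\theta^j}\cdot P$ is a probability measure, and $W^j=W-\int(h+\theta^j)dt$ is an $R^j$-Brownian motion. For $D\in\cF_\tau$,
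\begin{equation}\label{tilt}
\cE_\sigma[N_\tau I_D]\geq E_{Q^{\theta^j}}[N_\tau I_D|\cF_\sigma]=R^j(D|\cF_\sigma).
\end{equation}
In the rest of the proof we work on $G$. We write $R^j_\sigma$ and $E^j_\sigma$ for conditional probability and expectation under $R^j$ given $\cF_\sigma$.

\emph{Step 2: the push reaches $B$ and uses little ambiguity.} For $t\in[\sigma,\tau]$, let $L_t=\int_\sigma^t\mu\cdot dW^j$ and $V_t=\int_\sigma^t|\mu|^2I_\Gamma\,ds$. We have $\mu\cdot\theta^j\geq0$ on $\Gamma$ and $|\mu\cdot\theta^j|\leq\delta\kappa^2$ on $\Gamma'$. Hence
\begin{equation}\label{push}
1\geq M_t-M_\sigma\geq L_t+\delta^{-3}V_t-\delta K .
\end{equation}
Localizing $L$ and using \eqref{delta}, we obtain $E^j_\sigma[V_\tau]\leq2\delta^3$. Since $|\mu|\leq\delta\kappa$ on $\Gamma'$,
\[
E^j_\sigma[L_\tau^2]\leq2\delta^3+\delta^2K\leq2\delta^2K .
\]
Outside $B$ we have $M_\tau=0$, and then \eqref{push} forces $L_\tau\leq-M_\sigma/2$. By Chebyshev's inequality and \eqref{delta},
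\begin{equation}\label{reach}
R^j_\sigma(B^c)\leq\frac{8\delta^2K}{M_\sigma^2}\leq\frac1{2K}.
\end{equation}
The ambiguity used on $\Gamma$ is $a=\int_0^T\kappa^2I_\Gamma\,dt\leq\delta^{-2}V_\tau$. Thus $E^j_\sigma[a]\leq2\delta\leq1/2$.

\emph{Step 3: the remaining ambiguity separates $R^0$ from $R^1$.} Define
\[
U=\int_0^TI_{\Gamma'}\vartheta\cdot dW,\qquad D^0=B\cap\{U\leq K/2\},\qquad D^1=B\cap\{U>K/2\}.
\]
On $B$ we have $U=U^j+j(K-a)$, where $U^j=\int_0^TI_{\Gamma'}\vartheta\cdot dW^j$ satisfies $E^j_\sigma[(U^j)^2]\leq K$. Therefore
\[
R^0_\sigma(B\setminus D^0)\leq\frac4K,\qquad
R^1_\sigma(B\setminus D^1)\leq R^1_\sigma(a>K/4)+R^1_\sigma(U^1\leq-K/4)\leq\frac{18}{K}.
\]
Set $\xi^j=N_\tau I_{D^j}$. Then $\xi^0+\xi^1\leq N_\tau$, and the lower bounds follow from \eqref{tilt} and \eqref{reach}.
\end{proof}

Repeating the splitting along a ladder gives infinitely many disjoint claims of value one whose sum has value at most two.

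\begin{proposition}\label{czero}
Suppose that a ladder exists. Then there are a stopping time $\alpha$ with $0<\alpha\leq\sigma_1$, integers $1<n_1<n_2<\cdots$, and nonnegative random variables $\zeta_1,\zeta_2,\dots$ with pairwise disjoint supports, with the following properties. Writing $\tau_k=\sigma_{n_k}$, each $\zeta_k$ is $\cF_{\tau_k}$-measurable and vanishes on $\{\tau_k=T\}$, and
\[
\cE_\alpha[\zeta_k]=1\quad\text{for all }k,\qquad\cE_\alpha\Big[\sum_{k\geq1}\zeta_k\Big]\leq2 .
\]
\end{proposition}

\begin{proof}
Let $\alpha=\sigma_1\wedge\inf\{t:P(B_1|\cF_t)\leq P(B_1)/2\}$. Since $A$ and all martingales are continuous, $\alpha>0$ and $P(B_1|\cF_\alpha)\geq P(B_1)/2$. Put $\pi_0=I_{B_1}/\cE_\alpha[I_{B_1}]$, so that $\cE_\alpha[\pi_0]=1$.

Let $n_0=1$, $\tau_0=\sigma_1$ and $n_k=n_{k-1}+40\cdot2^k$. Iterating the ladder property gives $P(B_{n_k}|\cF_{\tau_{k-1}})>0$ on $B_{n_{k-1}}$. Apply Lemma \ref{split} to $\tau_{k-1}\leq\tau_k$, with $B=B_{n_k}$ and $K=40\cdot2^k$, and call the result $\xi^0_k,\xi^1_k$. Define
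\begin{equation}\label{recursion}
\pi_k=\pi_{k-1}\xi^0_k,\qquad\zeta_k'=\pi_{k-1}\xi^1_k .
\end{equation}
The $\zeta'_k$ have disjoint supports because $\xi_k^0\xi_k^1=0$. Since $\pi_{k-1}$ vanishes outside $B_{n_{k-1}}$,
\[
\cE_{\tau_{k-1}}[\zeta'_k+\pi_k]\leq\pi_{k-1},\qquad
\cE_{\tau_{k-1}}[\zeta'_k]\wedge\cE_{\tau_{k-1}}[\pi_k]\geq(1-2^{-k-1})\pi_{k-1}.
\]
By induction, $\cE_\alpha[\zeta'_1+\dots+\zeta'_k+\pi_k]\leq1$ and $\cE_\alpha[\zeta'_k]\geq\prod_{l\geq1}(1-2^{-l-1})\geq1/2$. Take $\zeta_k=\zeta'_k/\cE_\alpha[\zeta'_k]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
(a)$\Rightarrow$(b). Suppose that $\xi_k\downarrow0$, $\cE[\xi_1]<\infty$ and $\lim_k\cE[\xi_k]>0$. Put $Y_n=\lim_k\cE_{\sigma_n}[\xi_k]$. Then $Y_0>0$, and $Y_n=0$ on $\{\sigma_n=T\}$. Moreover,
\[
0\leq\cE_{\sigma_n}[\xi_k]-\cE_{\sigma_n}[Y_{n+1}]\leq\cE_{\sigma_n}\big[\cE_{\sigma_{n+1}}[\xi_k]-Y_{n+1}\big].
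\]
The right-hand side tends to $0$ as $k\to\infty$, by Lemma \ref{local} with $K=1$. Thus $Y_n=\cE_{\sigma_n}[Y_{n+1}]$. Since all priors are equivalent to $P$, the events $B_n=\{Y_n>0\}$ satisfy $B_n=\{P(B_{n+1}|\cF_{\sigma_n})>0\}$. Hence they form a ladder.

(b)$\Rightarrow$(c). The set $\Lambda=\{\xi:\cE[|\xi|]<\infty\}$ is a solid vector space containing the constants. Formula \eqref{defE} makes sense on $\Lambda$ and maps it into itself, because $|\cE_t[\xi]|\leq\cE_t[|\xi|]$. Strict monotonicity and (H0) follow from \eqref{positive}. Hypothesis (H2) follows from (b) and subadditivity, and (H5) from Fatou's lemma under each prior.

For (H3), let $\xi\in\Lambda$ be nonnegative, let $\tau_n\downarrow\tau$, and put $Y=\liminf_n\cE_{\tau_n}[\xi]$. Martingale convergence under each prior gives $Y\geq\cE_\tau[\xi]$. As $Y$ is $\cF_\tau$-measurable, Fatou's lemma gives $Y\leq\liminf_nE_P[\cE_{\tau_n}[\xi]|\cF_\tau]\leq\cE_\tau[\xi]$. This proves (H3), and shows that \eqref{defE} agrees at stopping times with the definition in \cite{BY1}. The remaining axioms are the elementary properties listed in Section 2.

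(c)$\Rightarrow$(a). Let $\cE'$ be as in (c), and suppose that a ladder exists. Put $\zeta=\sum_k\zeta_k$, with the notation of Proposition \ref{czero}. Since $\cE'[\zeta\wedge n]\leq2$, hypothesis (H5) puts $\zeta$ in the domain of $\cE'$. The events $\{\tau_k<T\}$ decrease to a null set, and yet
\[
\cE'[\zeta I_{\{\tau_k<T\}}]\geq\sup_n\cE[\zeta_k\wedge n]=1 .
\]
This contradicts (H2).

Finally, assume (b) and let $\theta$ be a drift. Since $\theta I_{[0,\sigma_n]}$ defines a prior,
\[
E_P[Z^\theta_T]\geq1-E_P[Z^\theta_{\sigma_n}I_{\{\sigma_n<T\}}]\geq1-\cE[I_{\{\sigma_n<T\}}]\to1 .
\]
This is (M).
\end{proof}

By Proposition \ref{repr}, Theorem \ref{class} describes all $\mathbb{F}$-expectations satisfying (H0)--(H7) in a Brownian filtration. For a radius that depends on the current state, the criterion is explicit.

\begin{corollary}\label{markov}
Suppose that $\kappa_t=k(W_t)$ for a continuous function $k:\mathbb{R}^m\to[0,\infty)$. Then the statements of Theorem \ref{class} hold if and only if $k$ is bounded.
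\end{corollary}

\begin{proof}
If $k$ is bounded, then $\{\sigma_n<T\}$ is null for large $n$, and there is no ladder. If $k$ is unbounded, put $B_n=\{\sigma_n<T\}$. Condition on $\cF_{\sigma_n}$ and work on $B_n$. There is an open ball on which $k^2>3/(T-\sigma_n)$. With positive conditional probability, $W$ stays in this ball during the middle third of $[\sigma_n,T]$, and then $\sigma_{n+1}<T$. So $\{B_n\}$ is a ladder.
\end{proof}

\begin{example}\label{OU}
Let $m=1$, $\beta>0$, $r\geq0$ and $\Theta_t=\{-bW_{(t-r)^+}:0\leq b\leq\beta\}$. Under a prior, $W$ reverts to its mean with an unknown speed $b_t\in[0,\beta]$ and with delay $r$. Condition (M) holds for every $r$.
\begin{description}
\item[(1)] If $r=0$, there is a ladder by Corollary \ref{markov}. No choice of domain makes (H0)--(H7) true.
\item[(2)] If $r>0$, put $t_j=(jr)\wedge T$. Then $A_{t_{j+1}}-A_{t_j}$ is $\cF_{t_j}$-measurable. Applying Lemma \ref{local} backwards over these finitely many intervals gives (b). So there is no ladder, although $A_T$ is unbounded when $r<T$.
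\end{description}
\end{example}

\section{The optimal double stopping problem under drift ambiguity}

By Corollary \ref{one}, a ladder does no harm under (M) when there is one exercise right. With two rights, the first can be used to select one of the claims $\zeta_k$ and the second to collect it.

\begin{theorem}\label{double}
Suppose that a ladder exists. Then there is a regular reward $\{X(s,t),s,t\in[0,T]\}$ with $\cE[\sup X]\leq2$ such that
\[
\sup_{\rho,\nu\in\cS_0}\cE[X(\rho,\nu)]=1,\qquad\text{but}\qquad\cE[X(\rho,\nu)]<1\quad\text{for all }\rho,\nu\in\cS_0 .
\]
\end{theorem}

\begin{proof}
Take $\alpha$, $\tau_k$ and $\zeta_k$ from Proposition \ref{czero}. Let $s_k=2^{-k}T$, and let $\varphi_k:[0,T]\to[0,1]$ be continuous functions with disjoint supports in $(0,T)$ and $\varphi_k(s_k)=1$. Define
\[
X(s,t)=\Big(1-\frac s\alpha\Big)^+\sum_{k\geq1}\varphi_k(s)\,\zeta_k\,\frac{(t-\tau_k)^+}{T-\tau_k},
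\]
where the $k$th term is $0$ on $\{\tau_k=T\}$. For almost every $\omega$, at most one $\zeta_k(\omega)$ is nonzero, so the paths are continuous. The $k$th term, including the factor in front, is $\cF_{\tau_k}$-measurable and vanishes unless $\tau_k<t$. Hence $X(s,t)$ is $\cF_t$-measurable. Since $\sup X\leq\sum_k\zeta_k$, the reward is regular and $\cE[\sup X]\leq2$.

Given $\rho,\nu\in\cS_0$, put $\gamma_k=(1-\rho/\alpha)^+\varphi_k(\rho)$. These variables are functions of $\rho\wedge\alpha$ and $\alpha$, so they are $\cF_\alpha$-measurable. Their sum is $0$ on $\{\rho=0\}$ and less than $1$ on $\{\rho>0\}$. Thus
\[
\cE_\alpha[X(\rho,\nu)]\leq\sum_k\gamma_k\,\cE_\alpha[\zeta_k]=\sum_k\gamma_k<1 ,
\]
and \eqref{positive} gives $\cE[X(\rho,\nu)]<1$. On the other hand, since $\alpha>0$,
\[
\cE[X(s_k,T)]=\cE\big[(1-s_k/\alpha)^+\cE_\alpha[\zeta_k]\big]\geq E_P[(1-s_k/\alpha)^+]\to1 .
\]
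\end{proof}

\begin{remark}
The existence theorem of \cite{Li} assumes that the reward is uniformly continuous along stopping times in $\cE$-expectation. Without a ladder, Theorem \ref{class}(b) gives this property for every regular reward. The reward above lacks it, since $X(0,T)=0$. So the example does not contradict \cite{Li}, and it makes no claim about rewards for which that uniform continuity is assumed separately. It shows that existence for regular rewards fails in every model of Section 2 which does not admit (H0)--(H7).
\end{remark}

\section{The optimal $d$-stopping problem under drift ambiguity}

For a reward with $d$ parameters and $S\in\cS_0$, let $v(S)=\esssup_{\tau\in\cS_S^d}\cE_S[X(\tau)]$.

\begin{theorem}\label{multi}
In the setting of Section 2, fix $d\geq2$. The value $v(0)$ is attained for every regular reward with $d$ parameters if and only if there is no ladder. In that case $v(S)$ is attained for every $S\in\cS_0$.
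\end{theorem}

Given Theorem \ref{class}, sufficiency falls under the existence theorem stated in \cite{Li}. The left-continuity argument there uses $I_{\{\rho_n<\rho\}}\downarrow0$ for $\rho_n\uparrow\rho$, which fails for strictly increasing sequences. We therefore give a direct proof, based on the reduction of \cite{KQR,Li}.

\medskip
\begin{proof}
If there is a ladder, use the reward of Theorem \ref{double} and let it ignore the last $d-2$ parameters.

Suppose that there is no ladder, so that (b) and (M) hold. We prove attainment by induction on $d\geq0$ for all nonnegative continuous $\cF_T$-measurable fields $X$, adapted or not, such that $\eta=\sup X$ satisfies $\cE[\eta]<\infty$. The case $d=0$ is trivial. Let $X^{(i)}(\tau,\rho)$ denote $X$ with $\rho$ in position $i$ and the $d-1$ times $\tau$ in the other positions. Put
\[
u^{(i)}(\rho)=\esssup_{\tau\in\cS_\rho^{d-1}}\cE_\rho[X^{(i)}(\tau,\rho)],\qquad\widehat X(\rho)=\max_iu^{(i)}(\rho).
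\]
The family $\widehat X$ is admissible and $\cE[\widehat X(\rho)]\leq\cE[\eta]$. We have $\cE_\rho[X(\tau)]\leq\widehat X(\rho)$ for every $\tau\in\cS_0^d$ with $\min_i\tau_i=\rho$. By the induction hypothesis and pasting at $\rho$, equality holds for some such $\tau$. So it suffices to solve the single stopping problem for $\widehat X$. By Proposition \ref{single}, we only have to check \eqref{usc}.

Fix a prior $Q=Q^\theta$ and a monotone sequence $\rho_n\to\rho$. Set
\[
w_n=\sup\{|X(s)-X(t)|:|s-t|_\infty\leq|\rho_n-\rho|\},\qquad e_c=\cE[(\eta-c)^+].
\]
By (b), $\cE[w_n]\to0$ as $n\to\infty$, and $e_c\to0$ as $c\to\infty$.

\emph{Case $\rho_n\uparrow\rho$.} Choose $\tau^n$ with $\min_i\tau^n_i=\rho_n$, and a prior $Q_n$ whose drift $\theta^n$ equals $\theta$ up to $\rho_n$, such that $E_Q[\widehat X(\rho_n)]\leq E_{Q_n}[X(\tau^n)]+1/n$. Let $Q_n'$ have drift $\theta$ up to $\rho$ and drift $\theta^n$ afterwards. The density $H_n=dQ_n/dQ'_n$ is $\cF_\rho$-measurable and $E_Q[H_n]=1$. It tends to $1$ in probability, because $\int_0^\rho|\theta^n-\theta|^2dt\leq4(A_\rho-A_{\rho_n})\to0$. By Scheff\'e's lemma, $E_Q|H_n-1|\to0$. Let $\tau^n\vee\rho$ be the coordinatewise maximum. Its smallest coordinate is $\rho$, so
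\begin{align*}
E_{Q_n}[X(\tau^n)]&\leq E_{Q_n}[X(\tau^n\vee\rho)\wedge c]+e_c+\cE[w_n]\\
&\leq E_{Q'_n}[X(\tau^n\vee\rho)]+cE_Q|H_n-1|+e_c+\cE[w_n]\\
&\leq E_Q[\widehat X(\rho)]+cE_Q|H_n-1|+e_c+\cE[w_n].
\end{align*}
Let $n\to\infty$ and then $c\to\infty$.

\emph{Case $\rho_n\downarrow\rho$.} For $\nu\in\cS_\rho$, put $U_i(\nu)=\esssup_{\tau\in\cS_\nu^{d-1}}\cE_\nu[X^{(i)}(\tau,\rho)]$. This is a nonnegative $Q$-supermartingale system with expectations at most $\cE[\eta]$. By backward supermartingale convergence and right-continuity of $\mathbb{F}$, the sequence $U_i(\rho_n)$ converges almost surely to a limit not exceeding $U_i(\rho)=u^{(i)}(\rho)$. We also have $u^{(i)}(\rho_n)\leq U_i(\rho_n)+\cE_{\rho_n}[w_n]$ and $U_i(\rho_n)\leq c+\cE_{\rho_n}[(\eta-c)^+]$. Hence
\[
E_Q[\widehat X(\rho_n)]\leq E_Q\big[c\wedge\max_iU_i(\rho_n)\big]+e_c+\cE[w_n].
\]
Again let $n\to\infty$ and then $c\to\infty$.
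\end{proof}

We finish with additive rewards. For admissible families $X^1,\dots,X^d$, set
\[
v_i=\sup_{\tau\in\cS_0}\cE[X^i(\tau)],\qquad v=\sup_{\tau\in\cS_0^d}\cE\Big[\sum_{i=1}^dX^i(\tau_i)\Big].
\]
Let $c_d$ be the infimum of $v/\sum_iv_i$ over all such families with $0<\sum_iv_i<\infty$. A linear expectation has $c_d=1$. In general, $c_d\geq1/d$ because $v\geq\max_iv_i$.

\begin{theorem}\label{bound}
In the setting of Section 2, the following hold.
\begin{description}
\item[(i)] If $A_T\leq K$ for a constant $K$ with $0<K<2\log d$, then $c_d\geq\exp(K/2-\sqrt{2K\log d})$.
\item[(ii)] For $\kappa$-ignorance with fixed $K=\kappa^2T>0$,
\[
c_d=(1+o(1))\exp\big(K/2-\sqrt{2K\log d}\big)\qquad\text{as }d\to\infty .
\]
\item[(iii)] If $A_T$ is not essentially bounded, then $c_d=1/d$ for every $d$.
\end{description}
All three statements remain true if $c_d$ is defined using only regular rewards $X^i$.
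\end{theorem}

\begin{proof}
(i) Let $s=\sqrt{K/(2\log d)}\in(0,1)$ and $q=1/(1-s)$. Take any stopping times $\tau_i$ and put $\xi_i=X^i(\tau_i)$. H\"older's inequality and \eqref{qconc} give
\[
\sum_i\cE[\xi_i]\leq d^{\,s}\Big(\sum_i\cE[\xi_i]^q\Big)^{1/q}\leq\exp\Big(s\log d+\frac{K(1-s)}{2s}\Big)\cE\Big[\sum_i\xi_i\Big].
\]
The exponent equals $\sqrt{2K\log d}-K/2$.

(ii) Put $T'=(1-1/d)T$ and $K'=\kappa^2T'$. Let $r_1,\dots,r_d$ be orthogonal functions on $[0,T']$ with values $\pm1$, and let $e$ be a unit vector. The variables $G_i=(T')^{-1/2}\int_0^{T'}r_i\,e\cdot dW$ are independent and standard normal. Set
\[
D_i=\{G_i=\max_jG_j\},\qquad X^i(t)=I_{D_i}\frac{(t-T')^+}{T-T'} .
\]
The $D_i$ partition $\Omega$ up to a null set, so $v=1$. Using the drift $\kappa r_ie\,I_{[0,T']}$ for the $i$th reward, we get
\[
\sum_iv_i\geq\sum_iE_P\big[e^{\sqrt{K'}G_i-K'/2}I_{D_i}\big]=E_P\big[e^{\sqrt{K'}\max_jG_j-K'/2}\big].
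\]
Now $\max_jG_j-\sqrt{2\log d}\to0$ in probability, and $(\sqrt K-\sqrt{K'})\sqrt{\log d}\to0$. By Fatou's lemma, the last expectation is at least $(1-o(1))\exp(\sqrt{2K\log d}-K/2)$. Together with (i), this proves (ii).

(iii) Fix an integer $K>20$. For $0\leq k\leq d$, put $\tau_k=\sigma_{kK}$ and $C_k=\{P(\tau_d<T|\cF_{\tau_k})>0\}$. Since $A_T$ is unbounded, $C_0=\Omega$. Also $C_k\subset\{\tau_k<T\}$, and $P(C_k|\cF_{\tau_{k-1}})>0$ on $C_{k-1}$. Apply Lemma \ref{split} to $\tau_{k-1}\leq\tau_k$ and $B=C_k$, and run the recursion \eqref{recursion} from $\pi_0=1$. As in Proposition \ref{czero},
\[
\cE[\zeta'_1+\dots+\zeta'_d]\leq1,\qquad\cE[\zeta'_i]\geq(1-20/K)^d .
\]
The rewards $X^i(t)=\zeta'_i(t-\tau_i)^+/(T-\tau_i)$, taken to be $0$ on $\{\tau_i=T\}$, are regular. They satisfy $v\leq1$ and $v_i\geq(1-20/K)^d$. Let $K\to\infty$.
\end{proof}

\begin{remark}
(1) For $\kappa$-ignorance, the constant in \eqref{qconc} with $\sigma=0$, $\tau=T$ and $K=\kappa^2T$ is the best one valid for all $d$, for each $q>1$. Indeed, define $G_i$ as above with $T'=T$, and let $\xi_i=e^{aG_i}$ with $a=\sqrt K/(q-1)$. Then $\cE[\xi_i]\geq e^{a\sqrt K+a^2/2}$. As $d\to\infty$, the variable $(d^{-1}\sum_i\xi_i^q)^{1/q}$ tends to $e^{qa^2/2}$ in $L^2(P)$. The densities of the priors are bounded in $L^2(P)$, so its $\cE$-expectation has the same limit. The ratio of the two exponentials is $e^{K/(2(q-1))}$.

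(2) The proofs of (i) and (ii) have counterparts in information theory. The use of $\ell^q$ norms resembles Arimoto's converse to the coding theorem \cite{A}, and the example in (ii) is the classical scheme of orthogonal signals \cite{G}. A factor of the form $\exp(\mu\sqrt{2\log x})$ also appears in the integrability condition of Hu and Tang \cite{HT} for backward equations.
\end{remark}

\appendix
\section{$\mathbb{F}$-expectations in a Brownian filtration}

We recall the axioms from \cite{BY1,Li}. A domain is a set $\Lambda$ of finite $\cF_T$-measurable random variables which contains $0$ and $1$, is closed under addition and under multiplication by indicators, and contains $\xi$ whenever $0\leq\xi\leq\eta\in\Lambda$. Write $\Lambda^+$ for its nonnegative elements.

An $\mathbb{F}$-expectation is a family of monotone maps $\cE_t$ from $\Lambda$ to its $\cF_t$-measurable elements with the following properties. If $0\leq\xi\leq\eta$ and $\cE_0[\xi]=\cE_0[\eta]$, then $\xi=\eta$. For $s\leq t$, $C\in\cF_t$ and $\cF_t$-measurable $\eta\in\Lambda$,
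\[
\cE_s[\cE_t[\xi]]=\cE_s[\xi],\qquad\cE_t[\xi I_C]=\cE_t[\xi]I_C,\qquad\cE_t[\xi+\eta]=\cE_t[\xi]+\eta .
\]
The further hypotheses are as follows, where $\xi,\eta,\xi_n\in\Lambda^+$ and $\tau\in\cS_0$.
\begin{description}
\item[(H0)] $\cE[nI_C]\to\infty$ if $P(C)>0$.
\item[(H1)] $\cE[\xi I_{C_n}]\uparrow\cE[\xi]$ if $I_{C_n}\uparrow1$.
\item[(H2)] $\cE[\xi+\eta I_{C_n}]\downarrow\cE[\xi]$ if $I_{C_n}\downarrow0$.
\item[(H3)] The lower limit of $\cE_{\tau_n}[\xi]$ along the dyadic approximations $\tau_n\downarrow\tau$ belongs to $\Lambda^+$. It defines $\cE_\tau[\xi]$.
\item[(H4)] $\Lambda$ contains all real constants.
\item[(H5)] If $\xi_n$ converges almost surely to a finite limit and $\liminf_n\cE[\xi_n]<\infty$, then the limit belongs to $\Lambda^+$.
\item[(H6)] $\cE_\tau[\xi+\eta]\leq\cE_\tau[\xi]+\cE_\tau[\eta]$.
\item[(H7)] $\cE_\tau[\lambda\xi]=\lambda\cE_\tau[\xi]$ for constants $\lambda\geq0$.
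\end{description}
Under (H0)--(H4), the defining properties extend to stopping times, and dominated convergence holds on $\Lambda^+$ \cite{BY1}.

We use the following representation theorem of Delbaen \cite{D}; see also \cite[Theorem 5]{DPR} and the discussion before it. In a Brownian filtration, let $\{\cE_\tau\}$ be operators on $L^\infty$ which are monotone, sublinear, translation invariant, local, time consistent and continuous along bounded increasing sequences. Suppose that $E_{P'}\leq\cE_0$ for some $P'\sim P$, and replace $P$ by $P'$ and $W$ by its Girsanov transform. Then there is a predictable family of closed convex sets $\Theta_t\ni0$, possibly unbounded, for which \eqref{defE} holds on $L^\infty$. Here the priors are the equivalent measures whose drifts take values in $\Theta$.

\begin{proposition}\label{repr}
Let $\mathbb{F}$ be the augmented filtration of a Brownian motion, and let $\cE$ be an $\mathbb{F}$-expectation satisfying (H0)--(H4), (H6) and (H7). After an equivalent change of the reference measure, $\cE$ is given on bounded random variables by \eqref{defE}, for a family $\Theta$ as in Section 2.
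\end{proposition}

\begin{proof}
The Hahn--Banach theorem gives a linear functional on $L^\infty$ dominated by $\cE$. It is positive and normalized, and it is countably additive by (H2). Any probability measure $Q$ with $E_Q\leq\cE$ satisfies
\[
Q(C)\geq c(C):=1-\cE[I_{C^c}],
\]
and $c(C)>0$ if $P(C)>0$, by strict monotonicity. So the functional is given by a measure equivalent to $P$, and the representation theorem applies. Put $\kappa_t=\sup_{x\in\Theta_t}|x|$. It remains to show that $C=\{A_T=\infty\}$ is null. Then $\Theta_t$ is compact outside a $dt\otimes P$-null set, on which we may replace it by $\{0\}$.

Suppose that $P(C)>0$, and fix an integer $r\geq1$. Choose a drift of length $\kappa\wedge n$, and switch it off when the integral of its squared length reaches $r$. Call the result $\theta^n$, and put $J_n=\int_0^T|\theta^n|^2dt\leq r$. Then $P(C\cap\{J_n<r\})\to0$ and $E_P[(Z_T^{\theta^n})^2]\leq e^r$. By the Cauchy--Schwarz inequality, there is an $n$ such that $Q=Q^{\theta^n}$ satisfies $Q(J_n=r)\geq c(C)/2$.

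Under $Q$, the variable $\log Z_T^{\theta^n}-J_n/2$ has second moment at most $r$. Thus $F_r=\{Z_T^{\theta^n}\geq e^{r/4}\}$ satisfies
\[
\cE[I_{F_r}]\geq Q(F_r)\geq\frac{c(C)}2-\frac{16}r,\qquad P(F_r)\leq e^{-r/4}.
\]
The events $\bigcup_{r\geq k}F_r$ decrease to a null set, while the $\cE$-expectations of their indicators are at least $c(C)/2$. This contradicts (H2).
\end{proof}

\end{document}
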